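# Approximate Matrix Multiplication in Non-Euclidean Operator Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Given real $n\times n$ matrices $A$ and $B$, we ask how quickly one can find $P$ with $\|P-AB\|\le\varepsilon\|A\|\|B\|$, where the operator norm is induced by a symmetric norm on $\mathbb R^n$, such as $\ell_p$. We show that one run of the Cohen–Lewis sampler, in time $O(sn^2)$ with $s\ge\ln n$, achieves $\varepsilon=\tilde O(\kappa/\sqrt s)$ in all symmetric norms at once, with high probability. Here $\kappa^2\le n$ is an explicit "Euclidean dimension" of the norm. For every symmetric norm and $\kappa^2\le s\le n/8$, this is optimal up to logarithmic factors among sampling schemes that see only the magnitudes of the entries. For $\ell_p$ the resulting time is $\tilde O(n^{3-|1-2/p|}/\varepsilon^2)$. For nonnegative matrices, time $\tilde O(n^2/\varepsilon^2)$ gives error $\varepsilon\|AB\|$ in all these norms. A second algorithm uses fast matrix multiplication. For every fixed $p\ne2$ and fixed $\varepsilon$, its exponent is strictly below the exponent $\omega$ of exact multiplication, unless $\omega=2$. We obtain no such improvement for $p=2$.

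## 1 Introduction

The accuracy of a computed matrix product is commonly measured by

$$\|P-AB\|\le\varepsilon\,\|A\|\,\|B\|, \tag{1}$$

in an induced operator norm. This guarantee survives further multiplications, and it controls $Px-ABx$ for every vector $x$.

The usual randomized methods are not designed to give (1). Drineas and Kannan [9] sample $s$ columns of $A$ and the matching rows of $B$, and obtain Frobenius error $\|A\|_F\|B\|_F/\sqrt s$. Later work gives spectral bounds in terms of stable rank [14, 7]. But an output of rank below $n$ has error at least 1 on $A=B=I$, in every induced norm.

The paper [9] also has a second algorithm, which samples afresh for every output entry. Its error is not confined to a few directions, so it can be much smaller in operator norm than in Frobenius norm. Drineas and Kannan note that the best probabilities for this algorithm take cubic time to compute, and they single out relative error bounds as their main open problem. We take up this line of thought for a whole class of norms.

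We use the following notation. A norm on $\mathbb R^n$ is *symmetric* if it is unchanged by permuting coordinates or changing their signs. We scale it so that $\|e_1\|=1$. We write $\|\cdot\|_*$ for the dual norm, $\|M\|$ for the induced norm of a matrix, and $\|M\|_p$ for the norm induced by $\ell_p$. The matrix $|M|$ has entries $|M_{ij}|$. Throughout, $n\ge2$, the letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\log n$. Real arithmetic, comparisons, real powers, and uniform or Gaussian random draws have unit cost.

Our first algorithm samples from the $n^3$ terms of

$$AB=\sum_{i,k,j}A_{ik}B_{kj}\,e_ie_j^\top$$

in proportion to their absolute values. This sampler is due to Cohen and Lewis [6]. What is new is its analysis.

**Theorem 1** *For any real $A,B$ and integer $s\ge\ln n$, the algorithm of section 2 runs in $O(sn^2)$ time. With probability at least $1-1/n$, its output satisfies, for all symmetric norms simultaneously,*

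$$\|P-AB\|\le\frac{C\log^{5/2}n}{\sqrt s}\;\min\Big\{\big\||A||B|\big\|,\ \ \big\||A|\big\|\,\|B\|+\|A\|\,\big\||B|\big\|\Big\}.$$

For nonnegative matrices, such as document-term matrices, the first term is $\|AB\|$. We then have true relative error in $\tilde O(n^2/\varepsilon^2)$ time. For signed matrices, the point of the second term is that absolute values are taken of only one factor at a time.

To measure the cost of an absolute value, let $\phi(m)$ and $\phi_*(m)$ be the norm and the dual norm of a vector with $m$ ones and $n-m$ zeros. Both functions are nondecreasing, and $\phi(m)\phi_*(m)=m$. Define

$$\kappa=\min_{1\le m\le n}\ \sqrt m\,\min\left\{\frac{\phi(n)}{\phi(m)},\ \frac{\phi_*(n)}{\phi_*(m)}\right\}. \tag{2}$$

Then $1\le\kappa\le\sqrt n$, and a norm and its dual have the same $\kappa$. We call $\kappa^2$ the *Euclidean dimension* of the norm. Up to logarithmic factors it is the smaller of the Dvoretzky dimensions [10] of the norm and its dual, although we never use this fact.

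**Theorem 2** *On the event of Theorem 1, every symmetric norm satisfies*

$$\|P-AB\|\le C\log^{9/2}n\cdot\frac{\kappa}{\sqrt s}\,\|A\|\|B\|.$$

*Thus (1) is attained in time $\tilde O(n^2\kappa^2/\varepsilon^2)$ for $0<\varepsilon\le1$. For $\ell_p$ this is $\tilde O(n^{3-|1-2/p|}/\varepsilon^2)$.*

So plain sampling is truly subcubic in every $p$-norm except the spectral norm. It needs no assumption on rank, sparsity or signs, and no knowledge of $p$ beyond the choice of $s$.

The parameter $\kappa$ is the right one for each norm individually. A *sampling scheme with budget $s$* draws random weights $w_{ikj}$, at most $sn^2$ of them nonzero, and returns $P_{ij}=\sum_kw_{ikj}A_{ik}B_{kj}$. The distribution of the weights may depend on the norm and on $|A|$ and $|B|$, but not on the signs of the entries. The two sampling algorithms of [9] and the sampler of [6] are of this form.

**Theorem 3** *Let $n$ be sufficiently large and $1\le s\le n/8$. For every symmetric norm and every sampling scheme with budget $s$, there are $A,B\in\{\pm1\}^{n\times n}$ for which, with probability at least $c$,*

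$$\|P-AB\|\ge\frac{c}{\log^6n}\,\min\Big\{1,\frac{\kappa}{\sqrt s}\Big\}\,\|A\|\|B\|.$$

Since $\omega\le9/4$ [16], being subcubic is not the same as being faster than exact multiplication. A different algorithm, which is not a sampling scheme, closes this gap.

**Theorem 4** *Fix $p\in[1,\infty]$ with $p\neq2$, fix $\varepsilon>0$, and put $\theta=|1/2-1/p|$. There is a randomized algorithm that, for all real $A,B$, returns $P$ with $E\|P-AB\|_p\le\varepsilon\|A\|_p\|B\|_p$ in time $n^{\tau+o(1)}$, where*

$$\tau=\min\left\{2+\frac{\omega-2}{1+\theta(\omega-2)},\quad 2+\frac1{2\big(1+\theta+\sqrt{1+\theta}\big)}\right\}.$$

*In particular $\tau<9/4$, and $\tau<\omega$ whenever $\omega>2$.*

For example, $\tau<2.223$ for $p=3$ and $\tau<2.212$ for $p=4$. The strict inequality $\tau<\omega$ does not depend on today's bound for $\omega$. The saving vanishes as $p\to2$, and the spectral norm, which is the case of greatest interest, remains open.

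We know of no earlier subcubic sampling guarantee of the form (1) for general matrices and $1<p<\infty$. For $p\in\{1,\infty\}$, a bound of this kind follows easily from the entrywise variances in [6]. Apers, Cornelissen and Wang [3] compare sampling methods in the Frobenius and maximum-entry norms. Other work treats Frobenius error by projection [18], the entrywise 1-norm [8], and errors that are a polynomial multiple of $\|AB\|_F$ [17, 21, 5].

Several of our tools are borrowed. Testing a norm on $\{0,\pm1\}$ vectors is familiar from Bilu and Linial [4]. Comparing $|M|$ with $M$ through random signs is classical in Banach space theory; see Schütt [19]. The $\ell_p\to\ell_q$ norms of random matrices with unequal variances are studied in [1]. Our second algorithm combines a heavy/light split, in the spirit of Yuster and Zwick [23], with low-rank approximation of a product. The spectral rate $\|A\|_F\|B\|_F/r$ used there is also attained by co-occurring directions [15].

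## 2 The sampling algorithm

- Compute $W_k=\big(\sum_i|A_{ik}|\big)\big(\sum_j|B_{kj}|\big)$ for each $k$. Put $W=\sum_kW_k$, $\mu=W/n^2$ and $P=0$. If $W=0$, return $P$.
- **Repeat $sn^2$ times, independently:**
  - Pick $k$ with probability $W_k/W$.
  - Given $k$, independently pick $i$ with probability proportional to $|A_{ik}|$ and $j$ with probability proportional to $|B_{kj}|$.
  - Add $(\mu/s)\operatorname{sgn}(A_{ik}B_{kj})$ to $P_{ij}$.
- Return $P$.

Alias tables for these distributions take $O(n^2)$ time to build, after which each repetition takes constant time. The triple $(i,k,j)$ is drawn with probability $|A_{ik}B_{kj}|/W$.

Put $Q=|A||B|$, so that $\mu$ is the average entry of $Q$. Call a nonzero vector *flat* if its entries lie in $\{0,\pm1\}$. Whenever $x$ and $y$ are flat, $S$ and $T$ denote their respective supports. We write

$$Q(T,S)=\mathbf 1_T^\top Q\,\mathbf 1_S,\qquad \Phi(S,T)=\phi(|S|)\,\phi_*(|T|)=\|x\|\,\|y\|_*.$$

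The first lemma contains all the probability in Theorem 1, and it does not mention a norm.

**Lemma 1** *With probability at least $1-1/n$, all flat $x,y$ satisfy*

$$|y^\top(P-AB)x|\le\sqrt{\frac{18\,\mu\,Q(T,S)\,m\ln n}{s}}+\frac{12\,\mu\,m\ln n}{s},\qquad m=\max\{|S|,|T|\}.$$

**Proof:** Fix $x$ and $y$. The number $y^\top Px$ is a sum of $sn^2$ independent variables, each of absolute value at most $\mu/s$. Their expectations sum to $y^\top ABx$. Their second moments sum to

$$V=sn^2\Big(\frac\mu s\Big)^2\frac{Q(T,S)}W=\frac\mu s\,Q(T,S).$$

By Bernstein's inequality, the deviation exceeds $\sqrt{2Vh}+4\mu h/(3s)$ with probability at most $2e^{-h}$. Take $h=9m\ln n$. At most $(2n+1)^{2m}\le n^{6m}$ pairs $(x,y)$ have a given value of $m$, so their total failure probability is at most $2n^{-3m}\le n^{-2}$. Now sum over $m\le n$. $\diamond$

**Lemma 2** *Fix a symmetric norm. If $|y^\top Mx|\le\lambda\,\Phi(S,T)$ for all flat $x,y$, then $\|M\|\le(1+\ln n)^2\lambda$.*

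**Proof:** Let $\|x\|\le1$, so that $|x_j|\le1$ for all $j$. Define $x^{(t)}_j=\operatorname{sgn}(x_j)$ if $|x_j|>t$, and $x^{(t)}_j=0$ otherwise. Then $x=\int_0^1x^{(t)}dt$.

A symmetric norm is monotone in the absolute values of the coordinates, so $\|x^{(t)}\|\le\min\{n,1/t\}$. Hence $\int_0^1\|x^{(t)}\|dt\le1+\ln n$. Decompose any $y$ with $\|y\|_*\le1$ in the same way, and integrate the hypothesis. $\diamond$

The next step is where invariance under permutations is used.

**Lemma 3** *For a symmetric norm, define*

$$\Lambda=\max_{S,T\ne\emptyset}\ \frac{Q(T,S)}{\sqrt{\min\{|S|,|T|\}}\;\Phi(S,T)}.$$

*If $s\ge\ln n$ and the event of Lemma 1 holds, then $\|P-AB\|\le17(1+\ln n)^2\sqrt{(\ln n)/s}\;\Lambda$.*

**Proof:** Let $r=\min\{|S|,|T|\}$, so that $rm=|S||T|$. The number $\mu|S||T|$ is the average of $Q(T',S')$ over all sets with $|S'|=|S|$ and $|T'|=|T|$. Since $\Phi$ depends only on the sizes of the sets, we have both

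$$\frac{Q(T,S)}{\sqrt r}\le\Lambda\,\Phi(S,T)\qquad\text{and}\qquad\frac{\mu|S||T|}{\sqrt r}\le\Lambda\,\Phi(S,T).$$

The geometric mean of the two left sides is $\sqrt{\mu\,Q(T,S)\,m}$. The second left side is at least $\mu m$. The bound of Lemma 1 is therefore at most

$$\Big(\sqrt{\frac{18\ln n}s}+\frac{12\ln n}s\Big)\Lambda\,\Phi(S,T)\le17\sqrt{\frac{\ln n}s}\,\Lambda\,\Phi(S,T).$$

Apply Lemma 2. $\diamond$

For $\ell_2$ and entries bounded by $b$, we have $\Lambda\le n^{3/2}b^2$. Lemma 3 thus recovers, up to logarithmic factors, the spectral bound for the second algorithm of [9]. In general, the square root in the definition of $\Lambda$ pays for one of the two absolute values in $Q$, as follows.

**Lemma 4** *For every symmetric norm, every matrix $M$ and all nonempty sets $S,T$,*

$$\big\||M|\mathbf 1_S\big\|\le\sqrt{2|S|}\;\phi(|S|)\,\|M\|,\qquad\big\||M|^\top\mathbf 1_T\big\|_*\le\sqrt{2|T|}\;\phi_*(|T|)\,\|M\|.$$

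**Proof:** Let $\xi$ have independent random signs on $S$ and zeros elsewhere. Khintchine's inequality [20] gives $E|\sum_ja_j\xi_j|\ge(\sum_{j\in S}a_j^2/2)^{1/2}$ for any real $a_j$. Together with Cauchy–Schwarz, this shows that for each $i$,

$$\sum_{j\in S}|M_{ij}|\le\sqrt{2|S|}\;E|(M\xi)_i|.$$

Monotonicity and convexity of the norm now give

$$\big\||M|\mathbf 1_S\big\|\le\sqrt{2|S|}\,E\|M\xi\|\le\sqrt{2|S|}\,\phi(|S|)\|M\|.$$

For the second claim, apply the first to $M^\top$ and the dual norm. $\diamond$

**Proof of Theorem 1:** By Lemma 3 it suffices to bound $\Lambda$. Since $Q(T,S)\le\|Q\|\,\Phi(S,T)$, we have $\Lambda\le\big\||A||B|\big\|$.

If $|S|\le|T|$, Lemma 4 gives

$$Q(T,S)\le\phi_*(|T|)\,\big\||A|\big\|\,\big\||B|\mathbf 1_S\big\|\le\sqrt{2|S|}\;\big\||A|\big\|\,\|B\|\,\Phi(S,T).$$

If $|T|<|S|$, its dual form gives $Q(T,S)\le\sqrt{2|T|}\,\|A\|\,\big\||B|\big\|\,\Phi(S,T)$. Hence

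$$\Lambda\le\sqrt2\,\Big(\big\||A|\big\|\,\|B\|+\|A\|\,\big\||B|\big\|\Big).$$

The event of Lemma 1 is the same for every norm, so the bounds hold simultaneously. $\diamond$

## 3 The Euclidean dimension of a norm

**Lemma 5** *For every symmetric norm, every matrix $M$ and all nonempty sets $S,T$,*

$$\mathbf 1_T^\top|M|\mathbf 1_S\le\sqrt2\,\kappa\,\|M\|\,\Phi(S,T).$$

*Consequently,*

$$\big\||M|\big\|\le\sqrt2\,(1+\ln n)^2\kappa\,\|M\|\qquad\text{and}\qquad\frac1{n^2}\sum_{i,j}|M_{ij}|\le\frac{\sqrt2\,\kappa}{n}\,\|M\|. \tag{3}$$

**Proof:** Passing to $M^\top$ and the dual norm if necessary, we may assume that $\kappa=\sqrt m\,\phi(n)/\phi(m)$ for some $m$. Let $t=\min\{m,|T|\}$. Let $T_0\subseteq T$ consist of the $t$ rows of $|M|$ in $T$ whose sums over $S$ are largest. By Lemma 4,

$$\mathbf 1_T^\top|M|\mathbf 1_S\le\frac{|T|}t\,\mathbf 1_{T_0}^\top|M|\mathbf 1_S\le\frac{|T|}t\sqrt{2t}\,\phi_*(t)\,\phi(|S|)\,\|M\|=\sqrt2\,\|M\|\,\Phi(S,T)\cdot\frac{\sqrt t\,\phi(|T|)}{\phi(t)}.$$

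If $t=m$, the last fraction is at most $\kappa$ because $\phi(|T|)\le\phi(n)$. Otherwise it equals $\sqrt{|T|}\le\sqrt m\le\kappa$.

The first inequality in (3) follows by Lemma 2. For the second, let $S$ and $T$ be the full index set, so that $\Phi(S,T)=n$. $\diamond$

**Proof of Theorem 2:** Substitute the first inequality of (3) into Theorem 1. For $\ell_p$ we have $\phi(m)=m^{1/p}$, and (2) gives $\kappa=n^{\min\{1/p,\,1-1/p\}}$. Thus $n^2\kappa^2=n^{3-|1-2/p|}$. $\diamond$

As another example, take the norm that sums the $t$ largest absolute coordinates. Here $\phi(m)=\min\{m,t\}$, and (2) gives $\kappa^2=\min\{t,n^2/t^2\}\le n^{2/3}$. A single run in time $\tilde O(n^{8/3}/\varepsilon^2)$ therefore gives (1) for every $t$.

## 4 A second algorithm, using fast multiplication

We now prove Theorem 4. Since $\|M\|_p=\|M^\top\|_{p'}$, where $1/p+1/p'=1$, we may assume $p>2$. Then $\theta=1/p'-1/2$.

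The idea is that large terms $A_{ik}B_{kj}$ are few, so they can be added exactly. The small terms together form a matrix of small trace norm $\|\cdot\|_{\rm tr}$, which is well approximated in low rank.

### 4.1 The algorithm

Every row of a matrix $M$ has $\ell_{p'}$ norm at most $\|M\|_p$. Assume $A,B\neq0$, and divide each of them by the largest $\ell_{p'}$ norm of its rows. It then suffices to achieve expected error $\varepsilon$ when all rows have $\ell_{p'}$ norm at most 1. The algorithm has parameters $1\le t\le n$ and $2\le r\le(n-1)/2$.

- Put $\delta=(nt)^{-1/p'}$, and let $L=O(\log n)$ be the least integer with $2^{-L}\le\delta$.
- For $0\le\ell<L$, let $A_\ell$ hold the entries of $A$ with absolute value in $(2^{-\ell-1},2^{-\ell}]$. Let $A_L$ hold the rest.
- For $0\le\ell\le L$, write $B=B_\ell'+B_\ell''$, where $B_\ell'$ holds the entries of absolute value above $2^\ell\delta$.
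- Compute $F=\sum_\ell A_\ell B_\ell'$ exactly, by enumerating its nonzero terms.
- Let $R=\sum_\ell A_\ell B_\ell''$, without forming it. Draw a standard Gaussian $n\times(2r+1)$ matrix $\Omega$, and compute $Y=R\Omega$.
- Return $P=F+\Pi R$, where $\Pi$ is the orthogonal projection onto the range of $Y$.

**Lemma 6** *The matrix $F$ can be computed in $O(n^2t\log n)$ time, and $\|R\|_{\rm tr}\le(L+1)\,n\,(nt)^{-\theta}$.*

**Proof:** We have $B_L'=0$, since $2^L\delta\ge1$. For $\ell<L$, a row of $A_\ell$ has at most $2^{(\ell+1)p'}$ nonzero entries, and a row of $B_\ell'$ has at most $(2^\ell\delta)^{-p'}$. Each row of $A_\ell B_\ell'$ therefore involves at most $2^{p'}\delta^{-p'}\le4nt$ terms.

A row with $\ell_{p'}$ norm at most 1 and entries of absolute value at most $\beta$ has Euclidean length at most $\beta^{1-p'/2}$. Hence, for every $\ell\le L$,

$$\|A_\ell B_\ell''\|_{\rm tr}\le\|A_\ell\|_F\|B_\ell''\|_F\le n\,(2^{-\ell}\cdot2^\ell\delta)^{1-p'/2}=n\,(nt)^{-\theta}.\qquad\diamond$$

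**Lemma 7** $E\|P-AB\|_p\le6(L+1)\,n\,t^{-\theta}/r$.

**Proof:** We use Theorem 10.6 of Halko, Martinsson and Tropp [12]. It states that if $R$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$, and the standard Gaussian matrix $\Omega$ has $r+u\le n$ columns with $r,u\ge2$, then

$$E\|R-\Pi R\|_2\le\Big(1+\sqrt{\frac r{u-1}}\Big)\sigma_{r+1}+\frac{e\sqrt{r+u}}u\Big(\sum_{j>r}\sigma_j^2\Big)^{1/2}.$$

Take $u=r+1$. We have $\sigma_{r+1}\le\|R\|_{\rm tr}/(r+1)$ and $\sum_{j>r}\sigma_j^2\le\sigma_{r+1}\|R\|_{\rm tr}$. The right side is thus at most $(2+e\sqrt2)\|R\|_{\rm tr}/(r+1)\le6\|R\|_{\rm tr}/r$.

Finally, $AB-P=R-\Pi R$, and every matrix satisfies $\|M\|_p\le n^\theta\|M\|_2$. Apply Lemma 6. $\diamond$

### 4.2 The running time

Let $\omega(\rho)$ be the exponent of multiplying an $n\times n^\rho$ matrix by an $n^\rho\times n$ matrix. It is unchanged by permuting the three dimensions.

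Fix $0<x\le1$, and take $t=n^x$ and $r=\lceil6(L+1)nt^{-\theta}/\varepsilon\rceil=n^{1-\theta x+o(1)}$. These parameters are admissible for large $n$, and Lemma 7 gives expected error at most $\varepsilon$.

Computing $Y$ and $Y^\top R$ takes $O(\log n)$ products with two dimensions $n$ and one dimension $O(r)$. Fast elimination on $Y^\top Y$ selects a basis from the columns of $Y$ in time $r^{\omega+o(1)}$ [13]. After the other columns are discarded, $\Pi R=Y(Y^\top Y)^{-1}(Y^\top R)$. The total time is therefore

$$n^{\max\{2+x,\ \omega(1-\theta x)\}+o(1)}. \tag{4}$$

Cutting the matrices into square blocks shows that $\omega(\rho)\le2+\rho(\omega-2)$ for $0\le\rho\le1$. If $\omega>2$, choose $x=(\omega-2)/(1+\theta(\omega-2))$. Then (4) gives the first exponent in Theorem 4. If $\omega=2$, exact multiplication attains that exponent.

For the second exponent we use the bound

$$\omega(\rho)\le\frac{(1+2\rho)^2}{4\rho}=2+\frac{(2\rho-1)^2}{4\rho}\qquad(1/2\le\rho\le1)$$

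from [2, Theorem 1.2] and [22]. Put $v=\sqrt{1+\theta}$ and $x=1/(2v(v+1))$. Then $\rho=1-\theta x=(v+1)/(2v)$, and the bound equals $2+x$. This proves Theorem 4. $\diamond$

## 5 Tightness of the results and open problems

The hard inputs come from placing a Euclidean space of dimension $d=\lfloor\kappa^2\rfloor$ inside the given norm. Note that $d\ge\kappa^2/2$. Call an $n\times d$ matrix $G$ *$K$-spread* if $\|G^\top x\|_2\le K\sqrt{m(d+m)}$ for every flat $x$, where $m$ is the size of its support.

**Lemma 8**

*(a) For all nonempty $S,T$, we have $\sqrt{|S|(d+|S|)}\,\sqrt{|T|(d+|T|)}\le4n\,\Phi(S,T)$.*

*(b) If $G$ is $K$-spread and $U$ is $K'$-spread, then $\|GU^\top\|\le4KK'(1+\ln n)^2\,n$.*

*(c) A uniformly random $G\in\{\pm1\}^{n\times d}$ is $4\sqrt{\ln n}$-spread with probability at least $1-1/n$.*

**Proof:** By (2) and the monotonicity of $\phi_*$, both $\sqrt{md}$ and $m$ are at most $m\,\phi_*(n)/\phi_*(m)=n\,\phi(m)/\phi(n)$. Hence $\sqrt{m(d+m)}\le2n\,\phi(m)/\phi(n)$. The same holds with $\phi_*$ in place of $\phi$. Multiplying the two bounds and using $\phi(n)\phi_*(n)=n$ proves (a).

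Part (b) follows from $|y^\top GU^\top x|\le\|G^\top y\|_2\|U^\top x\|_2$, part (a) and Lemma 2.

For (c), fix a flat $x$ with support size $m$. The $d$ coordinates of $G^\top x$ are independent sums of $m$ random signs, so $E\exp(\|G^\top x\|_2^2/(4m))\le2^{d/2}$. Therefore $\|G^\top x\|_2^2$ exceeds $4m(d+4m\ln n)$ with probability at most $n^{-4m}$. There are at most $n^{2m}$ such vectors $x$, and we take a union bound. $\diamond$

**Proof of Theorem 3:** Draw independent uniform matrices $G,U,H\in\{\pm1\}^{n\times d}$, with rows $g_i,u_k,h_j$. Put $\gamma=1/(8\sqrt{d\ln n})$. Given these matrices, let the entries $A_{ik}$ and $B_{kj}$ be independent signs with means $\gamma\langle g_i,u_k\rangle$ and $\gamma\langle u_k,h_j\rangle$, respectively, clipped to $[-1/2,1/2]$. By Hoeffding's inequality, clipping occurs anywhere with probability at most $4n^{-6}$.

*The inputs have small norm.* If there is no clipping, then $A=\gamma GU^\top+N$, where $N$ has conditionally independent centered entries, each in an interval of length 2. Hoeffding's inequality and the union bound of Lemma 1 show that, with probability at least $1-1/n$, all flat $x,y$ satisfy

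$$|y^\top Nx|\le\sqrt{18\,|S||T|\max\{|S|,|T|\}\ln n}\le C\sqrt{\ln n}\;\frac n{\sqrt d}\,\Phi(S,T).$$

The last step uses $d\max\{|S|,|T|\}\le(d+|S|)(d+|T|)$ and Lemma 8(a). Lemma 2 now bounds $\|N\|$, and Lemma 8(b, c) bounds $\gamma\|GU^\top\|$. The same argument applies to $B$. So, with probability $1-O(1/n)$,

$$\|A\|,\ \|B\|\le C\log^{5/2}n\cdot\frac n\kappa. \tag{5}$$

*Many entries have large error.* Both $|A|$ and $|B|$ are always the all-ones matrix. The weights are therefore independent of the input, and we may fix them. At least half of the pairs $(i,j)$ have at most $2s$ nonzero weights. Fix such a pair, and write

$$Z=(P-AB)_{ij}=\sum_kv_kA_{ik}B_{kj},\qquad v_k=w_{ikj}-1.$$

Condition on $G,U,H$, and let $z$ be the conditional mean of $Z$. The products $A_{ik}B_{kj}$ are independent signs with means in $[-1/4,1/4]$. Hence

$$EZ^2\ge z^2+\tfrac{15}{16}\|v\|_2^2,\qquad EZ^4\le C\,(z^4+\|v\|_2^4).$$

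By the Paley–Zygmund inequality, $|Z|\ge c\max\{|z|,\|v\|_2\}$ with conditional probability at least $c$. There are two cases.

1. Suppose $\sum_kw_{ikj}\ge n/2$. The sum of $v_k$ over the indices with nonzero weight is at least $n/2-2s\ge n/4$. There are at most $2s$ such indices, so $\|v\|_2\ge n/(4\sqrt{2s})$.

2. Suppose $\sum_kw_{ikj}<n/2$, and put $M=\sum_kv_ku_ku_k^\top$. Then $\operatorname{tr}M\le-dn/2$, so $\|M\|_F\ge n\sqrt d/2$. In the absence of clipping, $z=\gamma^2g_i^\top Mh_j$. Given $U$, the variable $g_i^\top Mh_j$ has second moment $\|M\|_F^2$ and fourth moment at most $9\|M\|_F^4$. Its absolute value is thus at least $\|M\|_F/2$ with probability at least $1/16$. So, with probability at least $1/16-4n^{-6}$, we have $|z|\ge n/(256\sqrt d\,\ln n)$.

In both cases, with probability at least $c$,

$$|Z|\ge\eta:=\frac{c\,n}{\ln n}\min\Big\{\frac1{\sqrt s},\frac1\kappa\Big\}.$$

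The fraction of all entries whose error is at least $\eta$ thus has expectation bounded below by a positive constant. Since this fraction is at most 1, it exceeds a positive constant with constant probability. On that event, the second inequality in (3) gives

$$\|P-AB\|\ge\frac{c\,n\,\eta}\kappa\ge\frac c{\ln n}\cdot\frac{n^2}{\kappa^2}\min\Big\{\frac\kappa{\sqrt s},1\Big\}.$$

For large $n$, this event and (5) hold together with constant probability, and they imply the inequality in the theorem. Finally, average over the weights and fix an input for which the probability is at least its average. $\diamond$

The Euclidean dimension also matters for algorithms that are not sampling schemes. The next lemma shows that any algorithm for (1) approximates a dense product with inner dimension $d$. The entries of that product have typical size $\sqrt d$.

**Lemma 9** *Let $n$ be a power of 2. Suppose an algorithm attains (1) in a symmetric norm, on every input, with probability at least $0.9$. Then one call to it and $O(n^2\log n)$ further operations estimate $GH^\top$, for independent uniform $G,H\in\{\pm1\}^{n\times d}$, with average absolute error at most $C\varepsilon\sqrt d\,\log^9n$. The success probability is at least $0.9-o(1)$.*

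The proof is in the Appendix.

We next explain why the relative error in Theorem 1 cannot be extended cheaply to all signed matrices. The argument is ordinary iterative refinement, which Uffenheimer and Weinstein [21] applied to their own estimator.

**Lemma 10** *Let $n$ be even. Suppose an algorithm returns $P$ with $\|P-AB\|\le\frac12\|AB\|$ in a symmetric norm, on every input, with probability at least $1-1/n$. Then, with probability $1-o(1)$, $O(\log n)$ calls to it and $\tilde O(n^2)$ further operations compute the exact product of two $\frac n2\times\frac n2$ integer matrices $A_0,B_0$ with polynomially bounded entries.*

**Proof:** Start with $D=0$, and call the algorithm on

$$\begin{pmatrix}A_0&-D\\0&0\end{pmatrix}\begin{pmatrix}B_0&0\\I&0\end{pmatrix}=\begin{pmatrix}A_0B_0-D&0\\0&0\end{pmatrix}.$$

Add the upper left block of the answer to $D$. Zeroing the other blocks does not increase the norm of the error, so the norm of the residual is at least halved. Every matrix satisfies $\max|M_{ij}|\le\|M\|\le\sum|M_{ij}|$. After $O(\log n)$ rounds, rounding $D$ therefore gives $A_0B_0$. $\diamond$

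The main question that we leave open is whether (1) can be attained in the spectral norm, for constant $\varepsilon$, with an exponent below $\omega$. By Theorem 3, sampling schemes cannot even be truly subcubic there. We also do not know whether Theorem 4 extends to every symmetric norm with $\kappa^2\le n^{1-\Omega(1)}$, or whether time $n^{2+o(1)}$ is possible for any fixed $1<p<\infty$.

## Appendix

**Proof of Lemma 9:** We need a spread matrix that can be applied quickly. We use the following case of the restricted isometry theorem for bounded orthonormal systems [11, Theorem 12.31]. Draw $K=\lceil Cd\ln^4n\rceil$ rows of the $n\times n$ Walsh–Hadamard sign matrix, independently and uniformly. With probability $1-o(1)$, the resulting matrix $V$ satisfies $\|Vx\|_2^2\le\frac32K\|x\|_2^2$ for all $x$ with at most $d$ nonzero entries.

The expected number of draws needed to see $d$ distinct rows is at most $d(1+\ln d)$. So, with probability $1-o(1)$, the rows of $V$ include $d$ distinct ones. Let these be the columns of $U$. Then $U^\top U=nI$.

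Split a flat $x$ with support size $m$ into $\lceil m/d\rceil$ pieces, each with at most $d$ nonzero entries. Cauchy–Schwarz gives

$$\|U^\top x\|_2^2\le\tfrac32K\lceil m/d\rceil\,m\le C\log^4n\cdot m(d+m).$$

Thus $U$ is $C\log^2n$-spread.

Compute $A=GU^\top$ and $B=UH^\top$ by fast Hadamard transforms, in $O(n^2\log n)$ time. Then $AB=nGH^\top$. By Lemma 8, with probability $1-o(1)$ both $\|A\|$ and $\|B\|$ are at most $Cn\log^{9/2}n$.

Call the algorithm on $A,B$ and return $P/n$. If the call succeeds, (3) bounds the average absolute error by

$$\frac{\sqrt2\,\kappa}{n^2}\,\|P-AB\|\le C\varepsilon\,\kappa\log^9n.$$

Since $\kappa\le\sqrt{2d}$, the lemma follows. $\diamond$
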